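# Strictly Low Rank Optimization Revisited — When the Asymptotic $O(1/t^2)$ Bound Fails and When It Holds

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit accelerated proximal gradient descent with support projection for rank-regularized problems. The main theorem of Zhang & Liu (2023) asserts an asymptotic $O(1/t^2)$ bound for every smooth convex loss with bounded gradient. We show that it cannot be proved at full strength, because it is false: on $2\times2$ matrices, both the monotone and the non-monotone method can converge arbitrarily slowly. We then prove the asserted inequality, with its original constant, for convergent runs of the non-monotone method under local regularity conditions and a strict step-size bound. The regularity conditions hold for every squared loss $\|Y-DX\|_F^2$, and the rate obtained is in fact $o(1/t^6)$.

## 1 Introduction

Penalizing the rank is the most direct way to obtain an exactly low-rank solution. It leads to the problem
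$$\min_{X\in\mathbb R^{n\times k}} F(X)=g(X)+h(X),\qquad h(X)=\lambda\operatorname{rank}(X),\tag{1}$$
where $\lambda>0$ and $g$ is smooth and convex.

For vectors with an $\ell^0$ penalty, Yang & Yu (2020) combined momentum with a projection onto the current support. Once the support settles, their iterates lie in a linear subspace, where the convex analysis of Beck & Teboulle (2009) applies. Zhang & Liu (2023) transfer this argument to singular values. However, fixing the support of the singular values fixes only the rank, and the matrices of a given rank generally form a curved set.

The closest local analysis we know is that of Liang et al. (2016), who identify the rank and then linearize an inertial iteration, under hypotheses that include restricted injectivity. We borrow this strategy, and related spectral analyses appear in Tao et al. (2015) and Li et al. (2022). In place of injectivity we use an error bound in the style of Luo & Tseng (1993). For Nesterov's method near non-isolated minimizers of smooth functions, see also Feng & Yuan (2026). Our contributions are as follows:

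- We disprove Theorems 2.8 and 2.10 of Zhang & Liu (2023). Their assumptions imply no rate at all, however small the step size (Theorem 2.2).
- We prove the inequality of their Theorem 2.8 under added hypotheses, without using any of their lemmas. The limit need not be an isolated stationary point or a minimizer (Theorem 2.5).
- For the squared loss, the only added hypotheses are that the iterates converge and that one step-size inequality is strict (Theorem 2.7).

The positive results are repairs of the original statement. We do not determine whether the iterates always converge for the squared loss, and we prove no positive result for the monotone method.

## 2 Algorithms and Convergence Analysis

We write $\|\cdot\|$ for the Frobenius norm, $\sigma_i$ for the $i$-th largest singular value (zero if $i>\min\{n,k\}$), and $X^\dagger$ for the pseudoinverse. The map $P_r$ keeps the $r$ largest singular values. With $\theta=\sqrt{2\lambda s}$, the map $T_\theta$ deletes the singular values that are at most $\theta$. By the Eckart–Young theorem, $P_r(W)$ is a nearest matrix to $W$ of rank at most $r$, and $T_\theta(W)$ minimizes $Z\mapsto\frac1{2s}\|Z-W\|^2+h(Z)$.

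Zhang & Liu (2023) assume:

- **(A1)** $g$ is convex and $\nabla g$ is $L$-Lipschitz.
- **(A2)** $\sigma_1(\nabla g(X))\le G$ for all $X$.

Let $\alpha_0=1$. For $t\ge1$, put $\alpha_t=\frac12\big(1+\sqrt{1+4\alpha_{t-1}^2}\big)$ and $\beta_t=(\alpha_{t-1}-1)/\alpha_t$. Then $\alpha_t^2=\alpha_{t-1}^2+\alpha_t$ and $\frac12\le\alpha_t-\alpha_{t-1}\le1$. Hence $\alpha_{t-1}\ge t/2$, $\beta_t\to1$, and $\frac15\le\beta_t<1$ for $t\ge2$.

The *non-monotone method* (their Algorithm 2) starts from $X^1=X^0$ and iterates
$$U^t=X^t+\beta_t(X^t-X^{t-1}),\quad V^t=P_{\operatorname{rank}(X^t)}(U^t),\quad X^{t+1}=T_\theta\big(V^t-s\nabla g(V^t)\big).\tag{2}$$
The *monotone method* (their Algorithm 3, with $\alpha_0=1$) rejects any step that increases $F$, and agrees with (2) until its first rejection.

Their main theorem claims the following. If (A1) and (A2) hold, $s\le\min\{2\lambda/G^2,1/L\}$, and $X^*$ is a limit point of (2), then
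$$\text{for some }t_0\ge1\text{ and all }m\ge t_0,\qquad F(X^{m+1})-F(X^*)\le\frac{4E_{t_0}}{(m+1)^2},\tag{3}$$
where
$$E_t=\frac1{2s}\big\|(\alpha_{t-1}-1)X^{t-1}-\alpha_{t-1}X^t+X^*\big\|^2+\alpha_{t-1}^2\big(F(X^t)-F(X^*)\big).$$
Their Theorem 2.10 is the analogous claim for the monotone method.

### 2.1 Slow Convergence of Accelerated Proximal Gradient Descent with Support Projection

Both original proofs reuse the derivation of Eq. (40) in that paper. It takes $\langle N,Z-X^{t+1}\rangle=0$ for every $Z$ with the rank of $X^{t+1}$, where $N$ is the part deleted by thresholding. This fails even locally. For $X^{t+1}=\operatorname{diag}(1,0)$, $N=\operatorname{diag}(0,\frac14)$ and $Z=(1,x)^T(1,x)$, the inner product is $x^2/4$.

To refute the statement itself, we prescribe the iterates and fit a loss to them, a device familiar from Cartis et al. (2010). Delay by a chain of stationary points also appears in Du et al. (2017). The first lemma supplies the step lengths.

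**Lemma 2.1.** *Let $0<\eta\le\frac12$ and $0<\varepsilon_t\to0$. There are $d_t>0$, $t\ge2$, such that*
$$\sum_{t\ge2}d_t=\eta,\qquad |d_t-\beta_td_{t-1}|\le\eta\beta_td_{t-1}\ \ (t\ge3),\qquad \frac1{\varepsilon_t}\sum_{j\ge t}d_j^2\to\infty .$$

**Theorem 2.2.** *Let $\lambda,s,L,G>0$ and $0<\varepsilon_t\to0$ be arbitrary. There are a loss $g$ on $\mathbb R^{2\times2}$ satisfying (A1) and (A2), and a starting point $X^0$, for which the two methods generate the same sequence. This sequence converges to a rank-one matrix $X^*$ that minimizes $g$ among matrices of rank at most one, and*
$$F(X^t)-F(X^*)\ge\varepsilon_t\quad\text{for all large }t.$$

Taking $\varepsilon_t=1/t$ and any admissible $s$ contradicts (3) for every $t_0$. It contradicts the monotone analogue as well.

### 2.2 Non-monotone Accelerated Proximal Gradient Descent under an Error Bound

The loss in Theorem 2.2 has stationary points at infinitely many levels near $X^*$. The following condition excludes this.

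**Definition 2.3.** Put $\delta(X)=\|\nabla g(X)X^T\|+\|X^T\nabla g(X)\|$, and call $X$ *stationary* if $\delta(X)=0$. The *error bound* holds at a matrix $X^*$ of rank $r$ if there is $\kappa$ with the following property: every rank-$r$ matrix $X$ close enough to $X^*$ lies within $\kappa\delta(X)$ of a stationary rank-$r$ matrix $\bar X$ with $g(\bar X)=g(X^*)$.

The rate comes from a lemma about sequences, in which the rank plays no role.

**Lemma 2.4.** *Let $X^t\to X^*$, $\Delta^t=X^t-X^{t-1}$ and $R^t=\Delta^{t+1}-\beta_t\Delta^t$. Suppose that*
$$R^t=J_0(2R^{t-1}-R^{t-2})+o\big(\|R^{t-1}\|+\|R^{t-2}\|\big)+O\big(\|\Delta^t\|^2\big)\tag{4}$$
*for a linear map $J_0$ with all eigenvalues in $[0,\infty)\setminus\{1\}$. Then $\sum_t t^3\|R^t\|<\infty$.*

**Theorem 2.5.** *Assume (A1) and $s\le1/L$. Suppose that the iterates (2) converge to $X^*$ and that $s\,\sigma_1(\nabla g(X^*))^2<2\lambda$. If $g$ is $C^3$ near $X^*$ and the error bound holds at $X^*$, then*
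$$|F(X^t)-F(X^*)|=o(t^{-6}),$$
*and (3) holds.*

### 2.3 Non-monotone Accelerated Proximal Gradient Descent for the Squared Loss

The running example of Zhang & Liu (2023) is $g(X)=\|Y-DX\|^2$. It violates (A2) unless $D=0$, so we require the gradient bound only along the iterates. No condition is placed on $D$ or $Y$.

**Lemma 2.6.** *The squared loss satisfies the error bound at every stationary point.*

The proof makes quantitative the classical description of stationary points by invariant subspaces (Baldi & Hornik, 1989). Chen et al. (2025) give related error bounds for regularized factorized models.

**Theorem 2.7.** *Let $g(X)=\|Y-DX\|^2$, with $\nabla g$ being $L$-Lipschitz. Suppose that the iterates (2) converge to $X^*$ and satisfy $\sigma_1(\nabla g(X^t))\le G$. If $s\le1/L$ and $s<2\lambda/G^2$, then $|F(X^t)-F(X^*)|=o(t^{-6})$, and (3) holds.*

All proofs are in the Appendix.

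## A Proofs for Subsection 2.1

**Proof of Lemma 2.1.** Put $p_t=\beta_2\cdots\beta_t$. Since $\beta_t\to1$, there is $C$ with $p_t/p_\tau\le C(1+\eta)^{|t-\tau|/2}$ for all $t,\tau\ge2$. Choose integers $2\le\tau_1<\tau_2<\cdots$ such that $\varepsilon_t\le8^{-i}$ for $t\ge\tau_i$, and set
$$d_t=c\sum_{i\ge1}2^{-i}\,\frac{p_t}{p_{\tau_i}}\,(1+\eta)^{-|t-\tau_i|}.$$
The bound on $p_t/p_\tau$ makes $\sum_td_t$ finite, and we choose $c>0$ to make it equal to $\eta$.

Passing from $t-1$ to $t$ multiplies each summand by $\beta_t(1+\eta)^{\pm1}$, which gives the second property. For $\tau_i\le t<\tau_{i+1}$,
$$\sum_{j\ge t}d_j^2\ge d_{\tau_{i+1}}^2\ge c^24^{-i-1}\ge c^22^{i-2}\varepsilon_t,$$
which gives the third. ∎

**Proof of Theorem 2.2.** It suffices to treat $s=1$, $\lambda=\frac18$ (so $\theta=\frac12$) and $L=G=2\mu$, for arbitrary $\mu\in(0,\frac18]$. For general parameters, put $a=\sqrt{8\lambda s}$ and use the loss $8\lambda g(X/a)$. Its iterates are $aX^t$, its objective values are $8\lambda F(X^t)$, and its two constants $2\mu/s$ and $2\mu a/s$ can be made as small as required.

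Below, the constants in $O(\cdot)$ are absolute, and $\eta$ is sufficiently small in terms of $\mu$.

*The iterates.* Take $d_t$ from Lemma 2.1, so that $\frac1{10}\le d_t/d_{t-1}\le2$. Put $x_t=\sum_{j\ge t}d_j\le\eta$. For $|x|\le\frac14$, the matrices
$$\Pi(x)=\begin{pmatrix}\frac12+\sqrt{\frac14-x^2}&x\\ x&\frac12-\sqrt{\frac14-x^2}\end{pmatrix}$$
form a smooth curve of rank-one orthogonal projectors. Define $X^*=\Pi(0)$, $X^t=\Pi(x_t)$ for $t\ge2$, and
$$X^0=X^1=X^2+\beta_2^{-1}(X^2-X^3)+\tfrac14(I-X^3)=\operatorname{diag}(1,\tfrac14)+O(\eta).$$

Define $U^t$ and $V^t$ from these matrices as in (2). Then $V^1=X^1$. Also $U^2=X^3-\frac{\beta_2}4(I-X^3)$, so $V^2=X^3$. For $t\ge3$, Taylor expansion at $x_t$ gives
$$U^t-X^{t+1}=(d_t-\beta_td_{t-1})\Pi'(x_t)+O(d_t^2)=O(\eta d_t).$$
Since $V^t$ is a nearest matrix to $U^t$ of rank at most one, we obtain
$$\|V^t-X^{t+1}\|=O(\eta d_t)\qquad(t\ge2).\tag{5}$$

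*A loss with the right values.* Let
$$g_0(X)=\mu\sqrt{1+\|X-I\|^2}.$$
Its gradient has norm at most $\mu$, and its Hessian has eigenvalues between $\mu(1+\|X-I\|^2)^{-3/2}$ and $\mu$. At each $\Pi(x)$, its value is $\mu\sqrt2$ and its gradient is $-\frac\mu{\sqrt2}(I-\Pi(x))$.

Let $\Omega=(-\infty,0]\cup\{x_t:t\ge2\}\cup[\eta,\infty)$ and $\varphi(x)=\int_0^x\operatorname{dist}(u,\Omega)\,du$. Then $0\le\varphi,\varphi'\le\eta$, the derivative $\varphi'$ is $1$-Lipschitz, and
$$\varphi'(x_t)=0,\qquad \varphi(x_t)=\tfrac14\sum_{j\ge t}d_j^2 .$$
Fix a smooth cutoff $\chi:\mathbb R^{2\times2}\to[0,1]$ equal to $1$ for $\|X\|\le1$ and to $0$ for $\|X\|\ge2$. Put
$$g_1(X)=g_0(X)+\sqrt\eta\,\chi(X-X^*)\,\varphi(X_{12}).$$
The gradient of $g_1-g_0$ has norm $O(\eta)$ and Lipschitz constant $O(\sqrt\eta)$. It vanishes at $X^t$ for every $t\ge2$.

*Correcting the gradients.* Define
$$(M^t,\rho_t,\nu_t)=\begin{cases}\big(X^1,\ \frac1{20},\ \frac14+\frac{3\mu}5\big),&t=1,\\[2pt] \big(X^{t+1},\ \frac{d_t}{100},\ \frac\mu{\sqrt2}\big),&t\ge2,\end{cases}$$
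$$W^t=X^{t+1}+\nu_t(I-X^{t+1}),\qquad \Gamma^t=V^t-\nabla g_1(V^t)-W^t .$$
Since $\nu_t<\frac12$, we have $T_\theta(W^t)=X^{t+1}$.

Moreover, $\|\Gamma^t\|=O(\eta\rho_t)$. For $t\ge2$ this follows from (5) and $W^t=X^{t+1}-\nabla g_1(X^{t+1})$. For $t=1$, both $V^1-\nabla g_1(V^1)$ and $W^1$ equal $\operatorname{diag}(1,\nu_1)+O(\eta)$. Now set
$$q_t(X)=\chi\Big(\frac{X-M^t}{\rho_t}\Big)\langle\Gamma^t,X-M^t\rangle,\qquad g=g_1+\sum_{t\ge1}q_t .$$

The function $q_t$ is supported in the closed ball $B_t$ of radius $2\rho_t$ about $M^t$. For $t\ge2$, every $X\in B_t$ satisfies
$$|X_{12}-x_{t+1}|\le\tfrac15\min\{d_t,d_{t+1}\},\qquad \|X-X^*\|=O(\eta).$$
The ball $B_1$ has distance at least $\frac1{10}$ from every matrix of rank at most one. Hence the balls are disjoint, and every $q_t$ vanishes at $X^*$ and at all $X^j$ with $j\ge2$.

*The assumptions hold.* We have $|q_t|=O(\eta\rho_t^2)$, $\|\nabla q_t\|=O(\eta\rho_t)$ and $\|\nabla^2q_t\|=O(\eta)$. As the supports are disjoint and $\rho_t\to0$, the partial sums of $\sum q_t$ converge in $C^1$ and have Hessians of size $O(\eta)$.

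Thus $\nabla(g-g_0)$ has norm and Lipschitz constant $O(\sqrt\eta)$, and it vanishes for $\|X-X^*\|\ge2$. On the ball $\|X-X^*\|\le3$, the function $g_0$ is strongly convex with a modulus depending only on $\mu$. For small $\eta$, the function $g$ is therefore locally convex everywhere, hence convex. Its gradient is bounded by $2\mu$ and is $2\mu$-Lipschitz.

*The methods follow the prescribed path.* By (5) and $V^1=M^1$, we have $\|V^t-M^t\|<\rho_t$. Hence $\nabla g(V^t)=\nabla g_1(V^t)+\Gamma^t$, so $V^t-\nabla g(V^t)=W^t$. This proves (2). For $t\ge2$,
$$F(X^t)-F(X^*)=\frac{\sqrt\eta}4\sum_{j\ge t}d_j^2,$$
which decreases strictly and eventually exceeds $\varepsilon_t$. Also $F(X^1)-F(X^2)\ge\frac18-2\mu\big(\frac14+O(\eta)\big)>0$. So the monotone method never rejects a step.

*The limit is a minimizer.* On $B_t$ with $t\ge2$, for small $\eta$,
$$g_1-g_0\ge\sqrt\eta\,\varphi(x_{t+2})\ge\tfrac14\sqrt\eta\,\rho_t^2\ge|q_t|.$$
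Thus $g\ge g_0$ outside $B_1$. If $\operatorname{rank}(X)\le1$, then $X\notin B_1$ and $\|X-I\|\ge1$, so $g(X)\ge\mu\sqrt2=g(X^*)$. ∎

## B Proofs for Subsection 2.2

**Proof of Lemma 2.4.** We derive two telescoping inequalities and add them.

The map $\mathcal A(u,v)=(J_0(2u-v),u)$ has no eigenvalue $z$ with $|z|=1$. Such a $z$ would satisfy $z^2-2\omega z+\omega=0$ for an eigenvalue $\omega$ of $J_0$. A non-real $z$ gives $\omega=z\bar z=1$, while $z=1$ gives $\omega=1$ and $z=-1$ gives $\omega=-\frac13$.

Split a vector as $\zeta=\zeta_-+\zeta_+$ along the spectral subspaces of $\mathcal A$ for $|z|<1$ and $|z|>1$. The standard adapted norms of hyperbolic dynamics give a Lipschitz function
$$\ell(\zeta)=\sum_{j\ge0}\|\mathcal A^j\zeta_-\|-\sum_{j\ge1}\|\mathcal A^{-j}\zeta_+\|,\qquad \ell(\zeta)-\ell(\mathcal A\zeta)=\|\zeta_-\|+\|\zeta_+\|\ge\|\zeta\|.$$

For $K\ge1$, let $w_t=\min\{\alpha_{t-1}^3,K\}$. Since $\alpha_t\le\alpha_{t-1}+1$,
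$$\beta_t\alpha_t^3=(\alpha_{t-1}-1)(\alpha_{t-1}^2+\alpha_t)\le\alpha_{t-1}^3-1 .$$
Hence $\beta_tw_{t+1}\le w_t\le w_{t+1}$, and $w_{t+1}/w_t\to1$ uniformly in $K$.

Put $\zeta_t=w_t(R^{t-1},R^{t-2})$. By (4), $\zeta_{t+1}=\mathcal A\zeta_t+o(\|\zeta_t\|)+O(w_t\|\Delta^t\|^2)$ uniformly in $K$. So there are $C>0$ and $\tau$, independent of $K$, such that
$$\tfrac12\|\zeta_t\|\le\ell(\zeta_t)-\ell(\zeta_{t+1})+Cw_t\|\Delta^t\|^2\qquad(t\ge\tau).\tag{6}$$

Let $\epsilon=1/(8C)$, and enlarge $\tau$ so that $\|X^t-X^*\|\le\epsilon$ for $t\ge\tau-1$. For $t\ge\tau$, put
$$b_t=w_t\big(\epsilon\|\Delta^t\|-\langle\Delta^t,X^{t-1}-X^*\rangle\big)\ge0 .$$
The function $u\mapsto\epsilon\|u\|-\langle u,X^t-X^*\rangle$ is sublinear and lies between $0$ and $2\epsilon\|u\|$. Applying it to $\Delta^{t+1}=\beta_t\Delta^t+R^t$ and using $\beta_tw_{t+1}\le w_t$ gives
$$b_{t+1}\le b_t-w_t\|\Delta^t\|^2+2\epsilon\|\zeta_{t+1}\|.\tag{7}$$

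Add $C$ times (7) to (6), and sum over $\tau\le t\le m$:
$$\tfrac14\sum_{t=\tau}^m\|\zeta_t\|\le\ell(\zeta_\tau)+Cb_\tau-\ell(\zeta_{m+1})+\tfrac14\|\zeta_{m+1}\|.$$
The last two terms vanish as $m\to\infty$, because $w_t\le K$ and $R^t\to0$. The first two do not depend on $K$ once $K\ge\alpha_{\tau-1}^3$. Letting $K\to\infty$ gives $\sum_t\alpha_t^3\|R^t\|<\infty$. ∎

**Proof of Theorem 2.5.** Let $r=\operatorname{rank}(X^*)$. For $t\ge2$, all nonzero singular values of $X^t$ exceed $\theta$. By convergence, $\operatorname{rank}(X^t)=r$ for large $t$. For these $t$, the residual $R^t=X^{t+1}-U^t=\Delta^{t+1}-\beta_t\Delta^t$ satisfies $\|V^t-U^t\|\le\|R^t\|\to0$. Thus $U^t,V^t\to X^*$.

If $r=0$, the sequence is eventually constant and only the last step below is needed. So assume $r\ge1$, in which case $\sigma_r(X^*)\ge\theta$.

*The residual controls the objective.* The deleted part $N^t=V^t-s\nabla g(V^t)-X^{t+1}$ satisfies $N^t(X^{t+1})^T=0$ and $(X^{t+1})^TN^t=0$. Also
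$$\|N^t+s\nabla g(X^{t+1})\|\le2\|V^t-X^{t+1}\|\le4\|R^t\|.$$
Hence $\delta(X^{t+1})=O(\|R^t\|)$, and $X^*$ is stationary. The error bound now gives stationary rank-$r$ matrices $\bar X^t$ with $g(\bar X^t)=g(X^*)$ and
$$\|X^{t+1}-\bar X^t\|+\|U^t-\bar X^t\|=O(\|R^t\|).\tag{8}$$

Write $X=X^{t+1}$ and $\bar X=\bar X^t$. Stationarity and $XX^\dagger X=X$ give
$$\langle\nabla g(\bar X),X-\bar X\rangle=\big\langle\nabla g(\bar X),(X-\bar X)X^\dagger(X-\bar X)\big\rangle .$$
Since $\sigma_1(X^\dagger)\le1/\theta$ and $\nabla g$ is Lipschitz, (8) yields
$$|F(X^{t+1})-F(X^*)|=|g(X)-g(\bar X)|=O(\|R^t\|^2).\tag{9}$$

*Linearization.* Let $\Phi=P_r\circ(\mathrm{Id}-s\nabla g)\circ P_r$, so that $X^{t+1}=\Phi(U^t)$ for large $t$. A stationary matrix and its gradient have orthogonal row spaces and orthogonal column spaces. Also, by hypothesis,
$$s\sigma_1(\nabla g(X^*))<\theta\le\sigma_r(X^*).$$
Consequently $\Phi$ fixes every stationary rank-$r$ matrix near $X^*$. For the same reason, $W^*=X^*-s\nabla g(X^*)$ satisfies $\sigma_r(W^*)>\sigma_{r+1}(W^*)$ and $P_r(W^*)=X^*$.

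On the open set $\{\sigma_r>\sigma_{r+1}\}$, the map $P_r$ is smooth, since it multiplies $W$ by the spectral projector of $W^TW$ for a separated group of eigenvalues. It is also the gradient of the convex function
$$W\mapsto\max_{\operatorname{rank}(Z)\le r}\big(\langle W,Z\rangle-\tfrac12\|Z\|^2\big).$$
Hence $\Phi$ is $C^2$ near $X^*$, and the derivatives $A=P_r'(W^*)$ and $B=P_r'(X^*)$ are symmetric positive semidefinite.

Differentiating $P_r\circ P_r=P_r$ at $W^*$ gives $BA=A$, and taking adjoints gives $AB=A$. Therefore
$$J:=\Phi'(X^*)=A\cdot B\big(\mathrm{Id}-s\nabla^2g(X^*)\big)B .$$
As $s\le1/L$, this is a product of two symmetric positive semidefinite operators. Every such product is diagonalizable with nonnegative eigenvalues (Horn & Johnson, 2013, Section 7.6). Let $Q$ be the spectral projector of $J$ for the eigenvalue $1$, possibly zero. Then $J_0=J-Q$ has its eigenvalues in $[0,\infty)\setminus\{1\}$.

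*The recurrence.* Put $\Psi=\Phi-\mathrm{Id}$. By (8),
$$R^t=\Psi(U^t)-\Psi(\bar X^t)=(J-\mathrm{Id})(U^t-\bar X^t)+o(\|R^t\|).$$
Since $Q(J-\mathrm{Id})=0$, we get $QR^t=o(\|R^t\|)$. Hence
$$\Psi(X^{t+1})=\Phi(X^{t+1})-\Phi(U^t)=J_0R^t+o(\|R^t\|).$$
Taylor expansion at $X^t$ gives
$$R^t=\Psi(U^t)=(1+\beta_t)\Psi(X^t)-\beta_t\Psi(X^{t-1})+O(\|\Delta^t\|^2).$$
The last two displays and $\beta_t\to1$ prove (4). Lemma 2.4 gives $\|R^t\|=o(t^{-3})$, and (9) gives the rate $o(t^{-6})$.

*The constant in (3).* The sequence $a_t=\frac{t^2}4\big(F(X^t)-F(X^*)\big)$, $t\ge1$, tends to zero. Statement (3) asks for $t_0$ such that $a_{m+1}\le E_{t_0}$ for all $m\ge t_0$.

If some $a_t$ is positive, choose $t_0$ at which $a_t$ is largest. Since $\alpha_{t_0-1}\ge t_0/2$, we have $a_{m+1}\le a_{t_0}\le E_{t_0}$.

Otherwise all $a_t\le0$, and it suffices to show $E_1\ge0$. Passing to the limit in the minimizing property of $T_\theta$ gives, for every $Z$,
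$$h(X^*)\le h(Z)+\langle\nabla g(X^*),Z-X^*\rangle+\tfrac1{2s}\|Z-X^*\|^2 .$$
By convexity of $g$, it follows that $F(X^*)\le F(Z)+\frac1{2s}\|Z-X^*\|^2$. Taking $Z=X^1$ gives $E_1\ge0$. ∎

## C Proofs for Subsection 2.3

**Proof of Lemma 2.6.** Put $H=2D^TD$, $M=D^\dagger Y$ and $S=M^THM$. Then
$$\nabla g(X)=H(X-M),\qquad g(X)=g(M)+\tfrac12\langle X-M,H(X-M)\rangle .$$
Let $X^*$ be stationary of rank $r$, and let $X\to X^*$ through matrices of rank $r$. Then $\delta=\delta(X)\to0$ and $X^\dagger$ stays bounded. The orthogonal projector $\Pi=X^\dagger X=X^T(X^\dagger)^T$ satisfies
$$H(X-M\Pi)=\nabla g(X)\Pi=O(\delta),$$
and therefore
$$\Pi S(I-\Pi)=X^THM(I-\Pi)+O(\delta)=-X^T\nabla g(X)(I-\Pi)+O(\delta)=O(\delta).$$
Subtracting the transpose gives $\Pi S-S\Pi=O(\delta)$.

For a fixed linear map, the distance from a vector to the kernel is at most a constant times the norm of its image. Applying this twice, we find a matrix $K$ with $HK=0$ and a symmetric matrix $\tilde\Pi$ commuting with $S$ such that
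$$X-M\Pi=K+O(\delta),\qquad \Pi=\tilde\Pi+O(\delta).$$
By Weyl's inequality, the eigenvalues of $\tilde\Pi$ are within $O(\delta)$ of those of $\Pi$. Rounding them to $0$ or $1$ gives a rank-$r$ orthogonal projector $\bar\Pi=\Pi+O(\delta)$. It is a polynomial in $\tilde\Pi$, so it commutes with $S$.

Set $\bar X=(M+K)\bar\Pi$. Since $X=X\Pi$, we have $X=\bar X+O(\delta)$. The rank of $\bar X$ is at most $r$, and it equals $r$ because $\bar X$ is close to $X^*$. From $\nabla g(\bar X)=-HM(I-\bar\Pi)$ we obtain
$$\nabla g(\bar X)\bar X^T=0,\qquad \bar X^T\nabla g(\bar X)=-\bar\Pi S(I-\bar\Pi)=0 .$$
So $\bar X$ is stationary.

Finally, $2\big(g(\bar X)-g(M)\big)=\operatorname{tr}\big(S(I-\bar\Pi)\big)$ is a sum of $k-r$ eigenvalues of $S$, so it takes only finitely many values. Since $g(\bar X)\to g(X^*)$, we have $g(\bar X)=g(X^*)$ once $X$ is close enough to $X^*$. ∎

**Proof of Theorem 2.7.** The squared loss is smooth and satisfies (A1). The limit $X^*$ is stationary: this is trivial if $X^*=0$, and otherwise it was shown in the proof of Theorem 2.5 before the error bound was used. Lemma 2.6 therefore gives the error bound at $X^*$. By continuity, $s\,\sigma_1(\nabla g(X^*))^2\le sG^2<2\lambda$, so Theorem 2.5 applies. ∎
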